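\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gen}{\mathfrak{g}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Noether's Theorem for Absolutely Continuous Minimizers of Herglotz Problems with Continuous Lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
We prove Noether's theorem for absolutely continuous minimizers of Herglotz's
problem with a merely continuous Lagrangian. The only other hypothesis on the
Lagrangian is an integrable Lipschitz bound in the action variable along the
minimizer. One multiplier and one momentum conserve the charges of all point
symmetries that keep time increasing. The integrability of the bound is sharp,
even for smooth, strictly convex and superlinear Lagrangians. Without the bound,
the charges are still conserved up to a common nonnegative factor, provided the
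arc minimizes on every initial interval and the Lagrangian is not affine in the
velocity. Under the bound, minimizers of autonomous superlinear problems are
Lipschitz; we show that without it they can be singular.
\end{abstract}


\section{Introduction}

In the variational problem of Herglotz \cite{Herglotz}, the action is the final
value of a solution of a differential equation:
\begin{equation}
\label{PH}
\tag{$P_H$}
\begin{gathered}
z(b)\longrightarrow \min,\\
\dot z(t)=L(t,x(t),\dot x(t),z(t)),\quad t\in[a,b],\\
x(a)=\alpha\in\R^n,\quad z(a)=\gamma\in\R .
\end{gathered}
\end{equation}
The point $x(b)$ may be free or prescribed. Maximization reduces to
\eqref{PH} by changing the sign of $z$. When $L$ is independent of $z$, one
recovers the basic problem of the calculus of variations.

The first Noether theorem for \eqref{PH} is due to Georgieva and Guenther
\cite{GG}. Santos, Martins and Torres \cite{SMT} extended it, for $L\in C^1$,
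to piecewise smooth extremals and to transformations that also act on $z$.
To a symmetry with generator $(T,X,Z)$ they attach the conservation law
\begin{equation}
\label{eq:classical}
e^{\int_t^b\frac{\partial L}{\partial z}d\theta}
\left[\frac{\partial L}{\partial\dot x}\cdot X-Z
+\left(L-\frac{\partial L}{\partial\dot x}\cdot\dot x\right)T\right]
=\text{constant}.
\end{equation}
The bracket is called the charge of the symmetry. Later work treats delays
\cite{SMTdelay}, higher derivatives \cite{GTF}, and the smooth contact setting,
where more general symmetries and converse theorems are available
\cite{BG,dLL,GLR}. All these results start from the Euler--Lagrange equation
or from an adjoint system.

Existence theory, however, gives only absolutely continuous minimizers, and
these can violate the Euler--Lagrange equation even for polynomial Lagrangians
\cite{BM}. For the classical problem, Ball \cite{Ball} and Francfort and
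Sivaloganathan \cite{FS} derived conservation laws directly from minimality,
for differentiable Lagrangians. In the special case of time translations,
Borel Lagrangians are allowed \cite{BeMa,DMF}. The optimal control version
in \cite{Torres2005} concerns $C^1$ data and presupposes an absolutely
continuous multiplier. For \eqref{PH}, the closest result we know is that of
Cannarsa, Cheng, Jin, Wang and Yan \cite{CCJWY}. They prove the
DuBois--Reymond condition and Lipschitz regularity for absolutely continuous
minimizers when $L$ is $C^1$, strictly convex and superlinear in $\dot x$,
with $\partial L/\partial z$ bounded and a growth condition on
$\partial L/\partial t$. For autonomous $L$ this gives \eqref{eq:classical}
for time translations.

Here we prove \eqref{eq:classical}, in a subdifferential form, for absolutely
continuous minimizers, for continuous $L$, and for all point symmetries that
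keep time increasing. We need one further hypothesis, \eqref{H} below, which
concerns only the dependence on $z$ along the minimizer. We also show that
this hypothesis is sharp, and we find a weaker law that holds without it.

As in \cite{SMT}, we view \eqref{PH} as a control system, but we use no
adjoint equation for $x$. The symmetry itself carries a variation from one
time to another, an idea found in \cite{FS}. We switch symmetries on and off
by needle variations \cite{Pontryagin}. Fixed point arguments for needles of
merely continuous vector fields are known from nonsmooth versions of the
maximum principle; see \cite{Sussmann}.

Section~\ref{sec:prelim} contains two lemmas on needle variations.
In Section~\ref{sec:main} we prove Noether's theorem
(Theorem~\ref{thm:main}), its consequence for regularity
(Corollary~\ref{cor:lip}), the weaker law (Theorem~\ref{thm:ray}),
and the sharpness of the hypotheses (Theorem~\ref{thm:sharp}).
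Section~\ref{sec:conc} compares the results with earlier ones and states
their limits.


\section{Preliminaries}
\label{sec:prelim}

Throughout, $L:[a,b]\times\R^n\times\R^n\times\R\to\R$ is continuous. We write
\[
y=(t,x,z),\qquad e=(0,0,1)\in\R^{n+2},\qquad
f(y,v)=\bigl(1,v,L(t,x,v,z)\bigr),
\]
and $\langle x,z\rangle(t)=(t,x(t),\dot x(t),z(t))$.

\begin{definition}[Trajectory]
A trajectory is an absolutely continuous curve $y(t)=(t,x(t),z(t))$, defined
on a compact subinterval of $[a,b]$, such that $\dot y=f(y,\dot x)$ almost
everywhere.
\end{definition}

Fix a trajectory $y$ on $[a,b]$. Let $D$ be the set of all $t\in(a,b)$ at which
$y$ is differentiable and $\dot y(t)=f(y(t),\dot x(t))$. It has full measure.
For $t\in D$, let $\partial L(t)$ be the set of $p\in\R^n$ that satisfy the
Weierstrass inequality
\[
L(t,x(t),v,z(t))\ge L\langle x,z\rangle(t)+p\cdot(v-\dot x(t))
\quad\text{for all }v\in\R^n,
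\]
and put
\[
P(t,p)=\bigl(L\langle x,z\rangle(t)-p\cdot\dot x(t),\,p,\,-1\bigr).
\]
Let $Q(t)$ be the convex cone of all finite nonnegative combinations of
$-\dot y(t)$ and the vectors $f(y(t),v)$, $v\in\R^n$. Define
\[
\varphi_t(w)=\inf\{\delta\in\R:\ w+\delta e\in Q(t)\},\qquad w\in\R^{n+2}.
\]

\begin{lemma}[The cone of variations]
\label{lem:cone}
Let $t\in D$ and suppose that $-e\notin Q(t)$.
\begin{enumerate}
\item[(i)] The function $\varphi_t$ is finite and sublinear, hence continuous.
\item[(ii)] Let $V$ be a real vector space, and let $E:V\to\R^{n+2}$ and
$\nu:V\to\R$ be linear, with $\nu\le\varphi_t\circ E$. Then there is
$p\in\partial L(t)$ such that $\nu(W)=P(t,p)\cdot E(W)$ for all $W\in V$.
\item[(iii)] If $v\mapsto L(t,x(t),v,z(t))$ is not affine and
$\varphi_t(w)<0$, then $w\pm\delta e\in Q(t)$ for some $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The projection of $Q(t)$ to the $(t,x)$-space contains $-(1,\dot x(t))$
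and every $(1,v)$, so it is all of $\R^{n+1}$. Thus $\varphi_t<\infty$.
If $w+\delta e$ and $-w+\delta'e$ lie in $Q(t)$, then $\delta+\delta'\ge0$,
because $-e\notin Q(t)$. Hence $\varphi_t$ is finite and $\varphi_t(0)=0$.
It is sublinear because $Q(t)$ is a convex cone.

(ii) If $E(W)=0$, then $\nu(\pm W)\le0$. So $\nu$ factors through $E$, and the
Hahn--Banach theorem gives a linear form $P\le\varphi_t$ on $\R^{n+2}$ with
$\nu=P\circ E$. From $\varphi_t(\pm e)=\mp1$ we get $P\cdot e=-1$.
From $\varphi_t\le0$ on $Q(t)$ we get $P\cdot\dot y(t)=0$ and
$P\cdot f(y(t),v)\le0$ for all $v$. These relations say that $P=P(t,p)$ with
$p\in\partial L(t)$.

(iii) By (ii) with $V=\{0\}$, there is $p\in\partial L(t)$. Since $L$ is not
affine in $v$, some $v$ satisfies $P(t,p)\cdot f(y(t),v)<0$. The vector
\[
f(y(t),v)+f(y(t),2\dot x(t)-v)-2\dot y(t)\in Q(t)
\]
has the form $ce$, and applying $P(t,p)$ shows that $c>0$. Thus $e\in Q(t)$.
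If $\varphi_t(w)<0$, then $w-\delta e\in Q(t)$ for some $\delta>0$, and hence
also $w+\delta e\in Q(t)$.
\qed
\end{proof}

The next lemma realizes the elements of $Q(t)$ by short trajectories with
exactly matched endpoints.

\begin{lemma}[Connecting arcs]
\label{lem:connect}
Let $t\in D$ and $w\in\R^{n+2}$. Let $\delta,\delta'\ge0$ satisfy
$\delta+\delta'>0$ and $w\pm\delta e\in Q(t)$. Then there is $\lambda>0$ with
the following property. Suppose that $A_\eps\to y(t)$ as $\eps\downarrow0$,
and that $B_\eps:[-1,1]\to\R^{n+2}$ are continuous maps with
\begin{equation}
\label{eq:gap}
B_\eps(r)-A_\eps=\eps\bigl(\lambda\dot y(t)+w+\delta're\bigr)+o(\eps)
\end{equation}
uniformly in $r$. Then, for small $\eps$, there are numbers $r_\eps\to0$ and
piecewise $C^1$ trajectories of diameter $O(\eps)$ from $A_\eps$ to
$B_\eps(r_\eps)$.
\end{lemma}

\begin{proof}
Since $\dot y(t)=f(y(t),\dot x(t))$, for $\lambda$ large we can write
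\[
\lambda\dot y(t)+w\mp\delta e=\sum_{j=1}^N\beta_j^\pm f(y(t),v_j),
\qquad \beta_j^\pm\ge0,
\]
with $\ell:=\sum_j\beta_j^+=\sum_j\beta_j^->0$. Put
$\beta_j(r)=\frac{1+r}2\beta_j^++\frac{1-r}2\beta_j^-$. Then
\begin{equation}
\label{eq:beta}
\sum_j\beta_j(r)f(y(t),v_j)=\lambda\dot y(t)+w-\delta re .
\end{equation}
Let $\pi$ denote the projection to the $(t,x)$-space. The equation
\[
\eps\sigma\sum_j\beta_j(r)(1,v_j+u)=\pi\bigl(B_\eps(r)-A_\eps\bigr)
\]
determines $\sigma=\sigma_\eps(r)\in\R$ and $u=u_\eps(r)\in\R^n$ as continuous
functions of $r$. By \eqref{eq:gap} and \eqref{eq:beta}, $\sigma\to1$ and
$u\to0$ uniformly.

Let $C$ bound $|f|$ near the points $(y(t),v_j)$. Consider the closed convex
set $\mathcal K$ of pairs $(\eta,r)$ with $|r|\le1$,
$\eta\in C([0,N];\R^{n+2})$ and $|\eta-A_\eps|\le2C\ell\eps$.
With $j(s)=\lceil s\rceil$, define
\begin{gather*}
\tilde\eta(\theta)=A_\eps+\eps\sigma\int_0^\theta
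\beta_{j(s)}(r)\,f\bigl(\eta(s),v_{j(s)}+u\bigr)\,ds,\\
\tilde r=r+\frac{e\cdot\bigl(\tilde\eta(N)-B_\eps(r)\bigr)}{\eps(\delta+\delta')} .
\end{gather*}
By the choice of $\sigma$ and $u$, the vector $\tilde\eta(N)-B_\eps(r)$ is a
multiple of $e$. By continuity of $f$, \eqref{eq:gap} and \eqref{eq:beta}, it
equals $-\eps(\delta+\delta')re+o(\eps)$, uniformly on $\mathcal K$.
Hence $\tilde r=o(1)$.

For small $\eps$, the map $(\eta,r)\mapsto(\tilde\eta,\tilde r)$ is therefore
a continuous map of $\mathcal K$ into itself. Its image is relatively compact,
since the curves $\tilde\eta$ are equi-Lipschitz. Schauder's theorem gives a
fixed point $(\eta,r_\eps)$. It satisfies $r_\eps=o(1)$ and
$\eta(N)=B_\eps(r_\eps)$. Discard the intervals on which $\beta_j(r_\eps)=0$
and parametrize $\eta$ by its first coordinate. This is the required
trajectory.
\qed
\end{proof}


\section{Main Results}
\label{sec:main}

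We first specify the notions of minimality and invariance.

\begin{definition}[Minimizer of problem \eqref{PH}]
A trajectory $y$ on $[a,c]$ is a minimizer if $\tilde z(c)\ge z(c)$ for all
trajectories $\tilde y$ on $[a,c]$ that are sufficiently close to $y$ in the
uniform norm and satisfy $\tilde y(a)=y(a)$ and $\tilde x(c)=x(c)$.
A trajectory on $[a,b]$ is a hereditary minimizer if its restriction to
$[a,c]$ is a minimizer for every $c\in(a,b]$.
\end{definition}

Minimizers of the problem with $x(b)$ free are minimizers in this sense.

\begin{definition}[Symmetry of problem \eqref{PH}]
\label{def:sym}
Let $\Omega=(a,b)\times\R^n\times\R$. A one-parameter family of maps $h^s$ is a
symmetry with generator $W=(T,X,Z)\in C(\Omega;\R^{n+2})$ if, for every compact
$K\subset\Omega$ and all sufficiently small $|s|$:
\begin{enumerate}
\item[(i)] $h^s$ is defined and continuous on $K$, and
$h^s(y)=y+sW(y)+o(s)$ uniformly on $K$;
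\item[(ii)] for every trajectory $y$ contained in $K$, the curve $h^s\circ y$
is an increasing reparametrization of a trajectory.
\end{enumerate}
The set of all generators is denoted by $\gen$.
\end{definition}

No group property is required. If $h_1^s$ and $h_2^s$ have generators $W_1$ and
$W_2$, then $h_1^{c_1s}\circ h_2^{c_2s}$ is a symmetry with generator
$c_1W_1+c_2W_2$. So $\gen$ is a vector space, possibly of infinite dimension.

For $C^1$ maps $h^s=(\mathcal T^s,\mathcal X^s,\mathcal Z^s)$, property (ii)
follows from
\begin{equation}
\label{eq:inv}
\frac{d\mathcal T^s}{dt}>0,\qquad
\frac{d\mathcal Z^s}{dt}
=L\left(\mathcal T^s,\mathcal X^s,\frac{d\mathcal X^s}{d\mathcal T^s},
\mathcal Z^s\right)\frac{d\mathcal T^s}{dt},
\end{equation}
where $d/dt$ is the derivative in the direction $f(y,v)$, for all $y\in K$ and
$v\in\R^n$. Indeed, an absolutely continuous function whose derivative is
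positive almost everywhere has an absolutely continuous inverse. The identity
in \eqref{eq:inv} is the second invariance condition of \cite{SMT}. The first
condition of \cite{SMT}, a further restriction on $d\mathcal T^s/dt$, is not
imposed.

For a trajectory $y$ on $[a,b]$, the charge of $W\in\gen$ at $t\in D$ is
\[
J_W(t,p)=P(t,p)\cdot W(y(t))
=p\cdot X-Z+\bigl(L\langle x,z\rangle(t)-p\cdot\dot x(t)\bigr)T,
\]
with $T,X,Z$ evaluated at $y(t)$. Put
\[
F(t,\zeta)=L(t,x(t),\dot x(t),z(t)+\zeta)-L\langle x,z\rangle(t).
\]
Our hypothesis is that, for some $k\in L^1(a,b)$ and $\zeta_0>0$,
\begin{equation}
\label{H}
\tag{$H$}
|F(t,\zeta)|\le k(t)|\zeta|
\quad\text{for almost all }t\text{ and all }|\zeta|\le\zeta_0 .
\end{equation}
It is automatic if $L$ does not depend on $z$, or if $L\in C^1$ and $x$ is
Lipschitz. By Gronwall's lemma, it also holds for every trajectory if
$L\in C^1$ and $|\partial L/\partial z|\le C(1+|\dot x|+|L|)$, locally
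uniformly in $(t,x,z)$. Under \eqref{H}, the functions
\[
L_z^-(t)=\liminf_{\zeta\to0}\frac{F(t,\zeta)}{\zeta},\qquad
L_z^+(t)=\limsup_{\zeta\to0}\frac{F(t,\zeta)}{\zeta}
\]
are measurable and bounded in absolute value by $k$.

\begin{theorem}[Noether's theorem for absolutely continuous minimizers]
\label{thm:main}
Let $L$ be continuous and let $y$ be a minimizer on $[a,b]$ that satisfies
\eqref{H}. Then there are a positive absolutely continuous function $\psi$ with
\begin{equation}
\label{eq:psi}
\psi(b)=1,\qquad L_z^-\psi\le-\dot\psi\le L_z^+\psi
\quad\text{almost everywhere},
\end{equation}
a linear form $\mu$ on $\gen$, and vectors $p(t)\in\partial L(t)$, $t\in D$,
such that
\begin{equation}
\label{eq:law}
\psi(t)\,J_W(t,p(t))=\mu(W)
\quad\text{for all }t\in D\text{ and all }W\in\gen .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Psi$ be the set of positive absolutely continuous solutions of
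\eqref{eq:psi}. It is nonempty and convex. Its elements lie between
$e^{-\|k\|_1}$ and $e^{\|k\|_1}$ and satisfy $|\dot\psi|\le e^{\|k\|_1}k$.
The integrated form of \eqref{eq:psi} is preserved under uniform limits.
Hence $\Psi$ is compact in $C[a,b]$.

\emph{Step 1: an inequality for finitely many needles.}
Let $t_1<\dots<t_m$ lie in $D$, and let $W_i\in\gen$ and $\delta_i\in\R$ satisfy
\begin{equation}
\label{eq:data}
\sum_{i=1}^mW_i=0,\qquad w_i:=W_i(y(t_i))+\delta_ie\in Q(t_i).
\end{equation}
We claim that
\begin{equation}
\label{eq:max}
\max_{\psi\in\Psi}\sum_{i=1}^m\psi(t_i)\delta_i\ge0 .
\end{equation}

Choose symmetries $h_i^s$ with generators $W_1+\dots+W_i$, taking $h_0^s$ and
$h_m^s$ to be the identity. Let $\lambda_i$ be given by
Lemma~\ref{lem:connect} for $t_i$, $w_i$, $\delta=0$ and $\delta'=1$.
Put $\tau_i=t_i-\lambda_i\eps$, $t_0=a$ and $\tau_{m+1}=t_{m+1}=b$.

We construct inductively a function $\zeta=\zeta_\eps$ that is $O(\eps)$
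uniformly. Let $\zeta=0$ on $[a,t_1)$. If $\zeta$ is defined on $[a,t_i)$, set
\[
A_\eps=h_{i-1}^\eps\bigl(y(\tau_i)+\zeta(\tau_i)e\bigr),\qquad
B_\eps(r)=h_i^\eps\bigl(y(t_i)+(\zeta(\tau_i)+\eps\delta_i+\eps r)e\bigr).
\]
Since $y$ is differentiable at $t_i$ and the generators are continuous,
\[
B_\eps(r)-A_\eps=\eps\bigl(\lambda_i\dot y(t_i)+w_i+re\bigr)+o(\eps).
\]
Lemma~\ref{lem:connect} gives a trajectory from $A_\eps$ to $B_\eps(r_\eps)$
with $r_\eps\to0$. Put
$\zeta(t_i)=\zeta(\tau_i)+\eps\delta_i+\eps r_\eps$, and continue $\zeta$ up to
$t_{i+1}$ as any solution of $\dot\zeta=F(t,\zeta)$. By \eqref{H},
Carath\'eodory's existence theorem and Gronwall's lemma, such a solution
exists and is $O(\eps)$.

On each interval $[t_i,\tau_{i+1}]$, $0\le i\le m$, the curve $y+\zeta e$ is a
trajectory. So is its image under $h_i^\eps$, after reparametrization.
These images and the $m$ connecting arcs join to form a trajectory
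$\tilde y_\eps$ from $y(a)$ to $y(b)+\zeta(b)e$. Every point of $\tilde y_\eps$
is within $O(\eps)$ of the graph $y([a,b])$. By uniform continuity of $y$,
it follows that $\tilde y_\eps\to y$ uniformly. Minimality gives
$\zeta(b)\ge0$ for small $\eps$.

By \eqref{H}, $\zeta$ changes by $o(\eps)$ on $[\tau_i,t_i)$. So its jump at
$t_i$ is $\eps\delta_i+o(\eps)$. Between the jumps, $\dot\zeta=c_\eps\zeta$,
where $c_\eps=F(t,\zeta)/\zeta$ if $\zeta\ne0$ and $c_\eps=L_z^+$ otherwise.
Since $|c_\eps|\le k$,
\[
\zeta(b)=\eps\sum_i\delta_i\exp\int_{t_i}^bc_\eps\,d\theta+o(\eps).
\]
Let $\hat c_\eps(t)$ be the point of $[L_z^-(t),L_z^+(t)]$ nearest to
$c_\eps(t)$. As $\zeta_\eps\to0$, we have $c_\eps-\hat c_\eps\to0$ almost
everywhere, and hence in $L^1$ by dominated convergence. The function
$\psi_\eps(t)=\exp\int_t^b\hat c_\eps\,d\theta$ belongs to $\Psi$, and
\[
0\le\zeta(b)/\eps=\sum_i\psi_\eps(t_i)\delta_i+o(1).
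\]
This proves \eqref{eq:max}.

\emph{Step 2: one multiplier for all needles.}
The linear forms $\psi\mapsto\sum_i\psi(t_i)\delta_i$ that arise from data
\eqref{eq:data} form a convex cone. Indeed, two sets of data can be added,
adding the $W_i$ and the $\delta_i$ at common times.

Let $l_1,\dots,l_N$ be such forms, and suppose that no $\psi\in\Psi$ makes all
of them nonnegative. The compact convex set
$\{(l_1(\psi),\dots,l_N(\psi)):\psi\in\Psi\}$ is then strictly separated from
the nonnegative orthant. So some nonnegative combination of the $l_j$ is
negative on all of $\Psi$, contrary to \eqref{eq:max}. By compactness of
$\Psi$, there is therefore one $\psi\in\Psi$ such that
\begin{equation}
\label{eq:all}
\sum_i\psi(t_i)\delta_i\ge0\quad\text{for all data \eqref{eq:data}}.
\end{equation}

\emph{Step 3: the conserved form.}
Taking $m=1$ and $W_1=0$ in \eqref{eq:all} shows that $-e\notin Q(t)$ for every
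$t\in D$. Thus Lemma~\ref{lem:cone} applies. For $W\in\gen$ define
\[
\Theta(W)=\inf\Bigl\{\sum_i\psi(t_i)\,\varphi_{t_i}\bigl(W_i(y(t_i))\bigr):
\ t_i\in D,\ W_i\in\gen,\ \sum_iW_i=W\Bigr\},
\]
where the sums are finite. Repeated times can be merged, since $\varphi_t$ is
subadditive. Hence \eqref{eq:all} gives $\Theta(0)=0$. It follows that $\Theta$
is finite and sublinear. By the Hahn--Banach theorem, there is a linear form
$\mu\le\Theta$ on $\gen$. In particular,
\[
\mu(W)\le\psi(t)\,\varphi_t\bigl(W(y(t))\bigr),\qquad t\in D,\ W\in\gen .
\]
Now apply Lemma~\ref{lem:cone}(ii) with $E(W)=W(y(t))$ and $\nu=\mu/\psi(t)$.
This gives \eqref{eq:law}.
\qed
\end{proof}

\begin{corollary}[The differentiable case]
\label{cor:diff}
In Theorem~\ref{thm:main}, suppose also that $\partial L/\partial\dot x$ and
$\partial L/\partial z$ exist at $\langle x,z\rangle(t)$ for almost all $t$.
Then \eqref{eq:classical} holds almost everywhere, for every symmetry.
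\end{corollary}

\begin{proof}
Almost everywhere, $p(t)=\partial L/\partial\dot x$ and
$L_z^\pm=\partial L/\partial z$. So \eqref{eq:psi} gives
$\psi(t)=\exp\int_t^b\partial L/\partial z\,d\theta$.
\qed
\end{proof}

\begin{corollary}[Lipschitz regularity]
\label{cor:lip}
In Theorem~\ref{thm:main}, suppose also that $L(t,x,v,z)/|v|\to\infty$ as
$|v|\to\infty$, locally uniformly in $(t,x,z)$. Let $I\subset(a,b)$ be an
interval on which $W(y(t))$ and $1/T(y(t))$ are bounded for some $W\in\gen$.
Then $y$ is Lipschitz on $I$. In particular, if $L$ does not depend on $t$,
then $y$ is Lipschitz on $[a,b]$.
\end{corollary}

\begin{proof}
For $t\in D\cap I$ put $\mathcal E=p\cdot\dot x-L\langle x,z\rangle$.
By \eqref{eq:law}, $\mathcal E\le C(1+|p|)$ with $C$ independent of $t$.
The Weierstrass inequality, applied to all $|v|\le C+1$, gives
$\mathcal E\ge(C+1)|p|-C'$. So $p$ is bounded. Applied to $v=0$, it then gives
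$L\langle x,z\rangle\le C''(1+|\dot x|)$. By superlinearity, $\dot x$ is bounded
on $D\cap I$, and hence so is $\dot z$. For autonomous $L$, take $W=(1,0,0)$.
\qed
\end{proof}

When \eqref{H} fails, the exponential in \eqref{eq:classical} need not exist.
In smooth contact mechanics, the quotient of two charges is conserved
\cite{GLR}, and this statement does not involve the exponential. We now show
that it survives with no hypothesis on the dependence on $z$ beyond continuity.

\begin{theorem}[Conservation of the ray of charges]
\label{thm:ray}
Let $L$ be continuous and let $y$ be a hereditary minimizer. Let $D'$ be the
set of $t\in D$ for which $v\mapsto L(t,x(t),v,z(t))$ is not affine. Then there
are a linear form $\mu$ on $\gen$ and, for $t\in D'$, numbers $\rho(t)\ge0$ and
vectors $p(t)\in\partial L(t)$, such that
\[
J_W(t,p(t))=\rho(t)\,\mu(W)
\quad\text{for all }t\in D'\text{ and all }W\in\gen .
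\]
In particular, no charge takes both signs on $D'$, and the quotient of two
charges is constant on the part of $D'$ where it is defined.
\end{theorem}

\begin{proof}
Suppose that $-e\in Q(t)$ for some $t\in D$. Apply Lemma~\ref{lem:connect} with
$w=-e$, $\delta=0$, $\delta'=1$, $A_\eps=y(t-\lambda\eps)$ and
$B_\eps(r)=y(t)+\eps(r-1)e$. The resulting arc contradicts minimality on
$[a,t]$. So Lemma~\ref{lem:cone} applies at every $t\in D$.

For $t\in D'$ let $O_t=\{W\in\gen:\varphi_t(W(y(t)))<0\}$. Let $O$ be the set
of nonempty finite sums of elements of the sets $O_t$. We claim that
$0\notin O$.

Otherwise, after merging equal times, there are $t_1<\dots<t_m$ in $D'$ and
$W_i\in O_{t_i}$ with $\sum_iW_i=0$. Choose $h_i^s$ as in the proof of
Theorem~\ref{thm:main}. We use Lemma~\ref{lem:connect} at each $t_i$, with
$\tau_i=t_i-\lambda_i\eps$ and $A_\eps=h_{i-1}^\eps(y(\tau_i))$, as follows.
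\begin{itemize}
\item For $i<m$, take $w=W_i(y(t_i))$, $\delta>0$ from
Lemma~\ref{lem:cone}(iii), $\delta'=0$, and the constant map
$B_\eps=h_i^\eps(y(t_i))$.
\item For $i=m$, choose $\delta_m<0$ with
$w=W_m(y(t_m))+\delta_me\in Q(t_m)$. Take $\delta=0$, $\delta'=1$ and
$B_\eps(r)=y(t_m)+\eps(\delta_m+r)e$.
\end{itemize}
In both cases \eqref{eq:gap} holds. Join the connecting arcs to the curves
$h_i^\eps\circ y|_{[t_i,\tau_{i+1}]}$, $0\le i<m$, where $t_0=a$. We obtain
trajectories from $y(a)$ to $y(t_m)+\eps(\delta_m+o(1))e$ that converge
uniformly to $y$. This contradicts minimality on $[a,t_m]$ and proves the claim.

If $O$ is empty, then $\varphi_t(W(y(t)))\ge0$ for all $W\in\gen$ and $t\in D'$,
and we take $\mu=0$, $\rho=0$. Otherwise $O$ is a convex cone that does not
contain $0$. All its points are algebraic interior points, because each
$\varphi_t$ is continuous. The separation theorem gives a linear form $\mu$
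with $\mu<0$ on $O$. For $t\in D'$, the convex cone
\[
\{(\mu(W),r):\ W\in\gen,\ r>\varphi_t(W(y(t)))\}\subset\R^2
\]
is then disjoint from the quadrant $\{(u,r):u\ge0,\ r\le0\}$. Separating them,
we find $c_1,c_2\ge0$, not both zero, with
$c_1\mu(W)\le c_2\varphi_t(W(y(t)))$ for all $W$. Since $\mu\ne0$, we have
$c_2>0$. Put $\rho(t)=c_1/c_2$.

In either case $\rho(t)\mu(W)\le\varphi_t(W(y(t)))$ for all $W\in\gen$, and
Lemma~\ref{lem:cone}(ii) provides $p(t)$.
\qed
\end{proof}

The last theorem tests the hypotheses on smooth, strictly convex and
superlinear Lagrangians. Part (a) shows that the integrability of $k$ in
\eqref{H} is sharp. It also shows that the factor $\rho$ of
Theorem~\ref{thm:ray} is not determined by $\partial L/\partial z$.
Part (b) shows that heredity cannot be dropped from Theorem~\ref{thm:ray}.
Part (c) shows that \eqref{H} cannot be dropped from Corollary~\ref{cor:lip}.

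\begin{theorem}[Sharpness of the hypotheses]
\label{thm:sharp}
For each of the following statements there are an interval
$[a,b]=[-t_*,t_*]$ with $0<t_*<1$, a $C^\infty$ Lagrangian with $L\ge|v|^2$ and
$\partial^2L/\partial v^2\ge2I$, and a global minimizer $y^*$ with fixed
endpoints, smooth for $t\ne0$, for which the statement holds.
\begin{enumerate}
\item[(a)] Let $k:(0,1]\to(0,\infty)$ be any given continuous function with
$\int_0^1k=\infty$. Then $n=2$, $L$ is independent of $x_2$, and $y^*$ is
hereditary. Along $y^*$, for $t\neq0$, we have $\partial L/\partial z=0$ and
$|F(t,\zeta)|\le k(|t|)|\zeta|$ for all $\zeta$. The charge
$\partial L/\partial v_2$ equals $1$ for $t<0$ and $1/2$ for $t>0$.
\item[(b)] Let $m:[-1,0]\to[-1,1]$ be any given smooth function. Then $n=2$,
$L$ is independent of $x_2$, and $\partial L/\partial z=0$ along $y^*$ for
$t\ne0$. The charge $\partial L/\partial v_2$ equals $m(t)$ for $t<0$.
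\item[(c)] We have $n=1$, $L$ is independent of $t$, $y^*$ is hereditary,
and $\dot x^*$ is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
We hide a singular calibration at large velocities, in the spirit of the
constructions in \cite{CKOPW}. Subscripts $t,x_1,x,z,\zeta$ denote partial
derivatives.

\emph{Smoothing.} Let $\omega$ be smooth and convex with $\omega(r)=|r|$ for
$|r|\ge1$, and put $M(u,u')=\frac12(u+u'+\omega(u-u'))$. Then $M$ is convex,
and its two partial derivatives are nonnegative with sum $1$. Moreover
$M\ge\max(u,u')$, with equality when $|u-u'|\ge1$.

Suppose that $\Lambda(y,v)$ is smooth for $y$ outside a closed set $\Sigma$,
has Hessian $2I$ in $v$, and tends to $-\infty$ as $y$ approaches $\Sigma$,
uniformly for bounded $v$. Define
\begin{equation}
\label{eq:smooth}
L=M(|v|^2,\Lambda)\ \text{ for }y\notin\Sigma,\qquad
L=|v|^2\ \text{ for }y\in\Sigma .
\end{equation}
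Then $L=|v|^2$ near every point of $\Sigma\times\R^n$, so $L$ is $C^\infty$.
Also $L\ge|v|^2$ and $\partial^2L/\partial v^2\ge2I$. Off $\Sigma$ we have
$L\ge\Lambda$, with equality wherever $\Lambda\ge|v|^2+1$.

\emph{A common frame for (a) and (b).} The function
\[
S(t,x_1)=-\sgn(t)|t|^{1/6}+\tfrac16\,x_1(t^4+x_1^6)^{-1/8},\qquad S(0,0)=0,
\]
is continuous, and smooth for $t\ne0$. Using $|x_1|\le(t^4+x_1^6)^{1/6}$ and
$|t|\le(t^4+x_1^6)^{1/4}$, one finds
\[
S_t\le-\tfrac1{12}|t|^{-5/6},\qquad |S_{x_1}|\le|t|^{-1/2}.
\]
Choose $\kappa$ so large that $B=\frac\kappa6(1+\kappa^6)^{-1/8}-1>0$. Put
\[
\xi(t)=\kappa\sgn(t)|t|^{2/3},\qquad x^*=(\xi,0),\qquad
z^*(t)=S(t,\xi(t))=B\sgn(t)|t|^{1/6}.
\]
Since $\dot z^*=\frac B6|t|^{-5/6}$ and $\dot\xi^2=O(|t|^{-2/3})$, we can fix
$t_*\in(0,1)$ with $\dot z^*\ge\dot\xi^2+3$ for $0<|t|\le t_*$.

Let $q(t,\zeta)$ and $g(t,\zeta)$ be smooth for $t\ne0$, with $|q|\le1$ and
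$|g|\le2$. Suppose that $g=0$ in a neighbourhood of $\{\zeta=0,\ t\neq0\}$.
With $\zeta=z-S(t,x_1)$, set
\[
\Lambda=S_t+S_{x_1}v_1+(v_1-\dot\xi(t))^2+v_2^2+q(t,\zeta)v_2+g(t,\zeta).
\]
For bounded $v$ we have $\Lambda\le-\frac1{12}|t|^{-5/6}+O(|t|^{-2/3})$.
So \eqref{eq:smooth} applies with $\Sigma=\{t=0\}$, and $L$ is independent of
$x_2$.

At the point $(t,x^*,\dot x^*,z^*+\zeta)$ we have
$\Lambda=\dot z^*+g\ge|\dot x^*|^2+1$, and the inequality is strict for
$\zeta=0$. Hence $y^*=(t,x^*,z^*)$ is a trajectory, and along it
\begin{equation}
\label{eq:along}
F(t,\zeta)=g(t,\zeta),\qquad \frac{\partial L}{\partial z}=0,\qquad
\frac{\partial L}{\partial v_2}=q(t,0).
\end{equation}
Now let $y$ be any trajectory starting at $y^*(-t_*)$. The function
$\zeta(t)=z(t)-S(t,x_1(t))$ is continuous, is locally absolutely continuous for
$t\ne0$, and vanishes at $-t_*$. From $L\ge\Lambda$ we get, almost everywhere,
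\begin{equation}
\label{eq:zeta}
\dot\zeta\ge\dot x_2^2+q(t,\zeta)\dot x_2+g(t,\zeta).
\end{equation}

\emph{(a)} There is a smooth, locally finite partition of unity $(\theta_j)$ on
$(0,1]$, with compact supports, such that $\sum_j|\dot\theta_j|\le k$.
To obtain it, take a smooth $\tilde k$ with $k/2\le\tilde k\le k$, and pull back
a slowly varying partition of unity on $[0,\infty)$ by the diffeomorphism
$t\mapsto\int_t^1\tilde k$. Choose $d_j>0$ with $d_j\to0$ and $d_jk\le1$ on the
support of $\theta_j$. Let $\eta$ be smooth, with $\eta(u)=u$ near $0$,
$0\le\eta'\le1$ and $|\eta|\le1$. Define
\[
\Phi(t,\zeta)=\zeta\quad(t\le0),\qquad
\Phi(t,\zeta)=\zeta+\sum_j\theta_j(t)\,d_j\,\eta(\zeta/d_j)\quad(t>0).
\]
Then $\Phi$ is continuous, and $1\le\Phi_\zeta\le2$. For $t>0$ we have
$|\Phi_t|\le\min(k(t)|\zeta|,1)$, and $\Phi=2\zeta$ in a neighbourhood of
$\{\zeta=0,\ t>0\}$.

Take $q=1/\Phi_\zeta$ and $g=-\Phi_t/\Phi_\zeta$. By \eqref{eq:zeta}, the
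continuous function $\Phi(t,\zeta(t))-x_2(t)$ is nondecreasing on each side of
$t=0$, and hence on $[-t_*,t_*]$. It vanishes at $-t_*$. So if $x(c)=x^*(c)$,
then $\Phi(c,\zeta(c))\ge0$, that is, $z(c)\ge z^*(c)$. Thus $y^*$ is a global
minimizer on every interval $[-t_*,c]$. The other assertions follow from
\eqref{eq:along}.

\emph{(b)} Let $\chi:\R\to[0,2]$ be smooth, with $\chi=0$ on $(-\infty,1/2]$ and
$\chi=2$ on $[1,\infty)$. Take $q=m(t)$ and $g=\chi(\zeta/t)$ for $t<0$, and
$q=g=0$ for $t>0$. By \eqref{eq:zeta}, $\dot\zeta\ge7/4$ almost everywhere on
the set where $\zeta(t)\le t<0$. Since $\zeta(-t_*)=0$, it follows that
$\zeta(t)\ge t$ for all $t<0$. Hence $\zeta(0)\ge0$. For $t>0$, the function
$\zeta$ is nondecreasing, so $\zeta(t_*)\ge0$. Thus $y^*$ is a global
minimizer, and \eqref{eq:along} gives the rest.

\emph{(c)} Put $R=(z^6+x^2)^{1/6}$ and $\Gamma(x,z)=zR^3-\frac12xR$.
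From $|z|\le R$ and $|x|\le R^3$ we obtain
\[
\tfrac12R^3\le\Gamma_z\le\tfrac92R^3,\qquad |\Gamma_x|\le2R .
\]
In particular, $\Gamma$ is $C^1$ on $\R^2$ and strictly increasing in $z$.
On the curve $x=10z^3$ we have $R=R_0|z|$ with $R_0=101^{1/6}$, and
$\Gamma=-B_0z|z|^3$ with $B_0=R_0(5-R_0^2)>0$. Define
\[
z^*(t)=\sgn(t)(|t|/B_0)^{1/4},\qquad x^*=10(z^*)^3 .
\]
Along this curve $t+\Gamma=0$, $\dot z^*=1/(4B_0|z^*|^3)$ and $\dot x^*=C/R$,
where $C=15R_0/(2B_0)$. Set
\[
\Lambda(x,v,z)=-\frac{1+\Gamma_xv}{\Gamma_z}+\Bigl(v-\frac CR\Bigr)^2 .
\]
For bounded $v$ and small $R$ we have $\Lambda\le-\frac19R^{-3}+O(R^{-2})$.
So \eqref{eq:smooth}, with $\Sigma=\{x=z=0\}$, gives an autonomous $L$.

Along $y^*$ we have $\Lambda=\dot z^*$, which exceeds $(\dot x^*)^2+1$ for
$0<|t|\le t_*$ if $t_*$ is small. Hence $y^*$ is a trajectory. Along any
trajectory, $t+\Gamma$ is absolutely continuous. Its derivative is $1$ where
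$R=0$, and is nonnegative elsewhere because $L\ge\Lambda$. So a trajectory
starting at $y^*(-t_*)$ satisfies $\Gamma(x(c),z(c))\ge-c$ for all $c$, with
equality for $y^*$. As $\Gamma$ increases with $z$, the curve $y^*$ is a global
minimizer on every interval $[-t_*,c]$. Finally, $\dot x^*$ is a positive
multiple of $|t|^{-1/4}$.
\qed
\end{proof}

\begin{remark}[Free endpoint]
In each example we proved an inequality $z(b)\ge G(x(b))$, with $G$ smooth, for
all trajectories starting at $y^*(a)$, and $y^*$ attains equality. Replacing
$z$ by $z-G(x)$ therefore gives examples with $x(b)$ free, as in \cite{SMT}.
This change of variable preserves smoothness, strict convexity,
superlinearity and autonomy. It also preserves $F$ and the charges of the
transformed symmetries.
\end{remark}

\begin{remark}[Piecewise smooth arcs]
\label{rem:pc}
Suppose that $y$ is piecewise $C^1$, and restrict $\gen$ to the generators of
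$C^1$ symmetries that satisfy \eqref{eq:inv}. Then all the competitors built in
the proofs of Theorems~\ref{thm:main} and~\ref{thm:ray} are piecewise $C^1$.
So minimality in that class suffices.
\end{remark}

\begin{remark}[Dependence on the velocity]
\label{rem:vel}
The notation of \cite{SMT} lets $h^s$ depend on $\dot x$. A map that really
depends on $\dot x$ sends some trajectory with a corner to a discontinuous
curve. If such jumps are tolerated, and the identity in \eqref{eq:inv} is only
tested on smooth pieces, then Theorem~\ref{thm:main} becomes false.
Take $L=(v^2-1)^2$ and $h^s=y+s\int_0^v(1,u,L(u))\,du$. On a $C^2$ arc,
$dh^s/dt=(1+s\ddot x)f(y,\dot x)$, so \eqref{eq:inv} holds for small $s$.
But along the minimizer $x=|t|$, $z=0$, the charge is
$-\frac8{15}\sgn(t)$.
\end{remark}


\section{Conclusion}
\label{sec:conc}

For minimizers and point symmetries, Theorem~\ref{thm:main} extends the Noether
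theorem of \cite{SMT} in four respects:
(i) the minimizer is absolutely continuous instead of piecewise smooth, under
the hypothesis \eqref{H}, which is automatic in the setting of \cite{SMT}
(see also Remark~\ref{rem:pc});
(ii) the Lagrangian is continuous instead of $C^1$, and no Euler--Lagrange
equation is needed;
(iii) the symmetries need not be differentiable in $(t,x,z)$, and the first
invariance condition of \cite{SMT} is dropped;
(iv) although the momentum and the multiplier are no longer unique, a single
choice of them serves all symmetries at once.

For autonomous problems, Theorem~\ref{thm:main} and Corollary~\ref{cor:lip}
give the energy law and the Lipschitz regularity of \cite{CCJWY} without
differentiability or convexity, and with \eqref{H} in place of a bound on
$\partial L/\partial z$. Theorem~\ref{thm:sharp} shows that a hypothesis of
this kind is needed. In particular, the Lipschitz regularity of minimizers of
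classical autonomous problems \cite{CV} does not extend to all smooth, strictly
convex and superlinear Herglotz problems. Theorem~\ref{thm:ray} gives a law
that remains valid for hereditary minimizers when \eqref{H} fails.

Our results concern minimizers and say nothing about other solutions of the
Euler--Lagrange equation. Invariance is required on all trajectories, whatever
their initial point, and the transformations must keep time increasing and be
independent of the velocity (see Remark~\ref{rem:vel}). Finally, continuity of
$L$ is used in Lemma~\ref{lem:connect}. We leave open whether
Theorem~\ref{thm:main} holds, for general symmetries, for the Borel Lagrangians
that \cite{BeMa,DMF} allow in the case of time translations.


\end{document}
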